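# Quantum channel merging in real time and the sequential cost of a bipartite gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a quantum channel is the rate at which entanglement is gained when the receiver hands his output to the environment, provided that many channel uses are processed together. We study this task in real time, where each use must be completed before the next input is chosen. For finite-dimensional channels whose entropy is attained at a full-rank input, we determine exactly when the entropy remains achievable. The answer is the same for almost one-way communication, for two-way LOCC, and for all separable operations, and it is negative for every depolarizing channel with noise parameter strictly between zero and one. The main tool is a dimension-free inequality that replaces a separable operation losing little entanglement by a local instrument. We also find the real-time capacity of every channel when the probability of backward communication tends to zero. As an application, we exhibit a bipartite unitary whose asymptotic LOCC entanglement cost is strictly larger for sequential calls than for parallel calls. Finally, we prove that the two-way real-time capacity and the sequential cost of a bipartite unitary are uncomputable.

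## I. Introduction

State merging gives the conditional entropy its operational meaning [2], and Gour and Wilde extended this interpretation to channels [1]. Let $V:A\to BE$ be an isometric extension of a channel $\mathcal N_{A\to B}$, with Bob holding $B$ and Eve holding $E$. For an input state $\rho_A$, let $\psi^\rho_{RBE}$ be the result of applying $V$ to a purification of $\rho$, with $R\cong A$. The entropy of the channel is

$$H(\mathcal N)=\min_\rho H(B|R)_{\psi^\rho}=\min_\rho\,[H(E)_{\psi^\rho}-H(\rho)].\tag{1}$$

It is the optimal number of ebits gained per use when Bob transfers $B^n$ to Eve by one-way local operations and classical communication (LOCC), for an arbitrary input on $A^n$ [1].

That protocol waits for all $n$ outputs. A channel inside a larger process cannot wait, because its next input may depend on its last output. Gour and Wilde suggested studying channel entropy in this adaptive setting, using the strategy norm [3]. A related question of Wilde asks whether simulating a channel sequentially can cost more entanglement than simulating it in parallel [4]. Since the parties may keep large quantum memories, one might expect no difference in rate. Indeed, there is none for point-to-point channels with a qubit input or output [5].

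We show that there is a difference for merging, and consequently for bipartite unitaries. It is governed by the following quantities.

**Definition 1 (Real-time entropy).** A *splitting* is an isometry $S:B\to WF$, with $W$ and $F$ of arbitrary finite dimension. Put $\theta^\rho=S\psi^\rho S^\dagger$ and $\Delta(S,\rho)=H(W)_{\theta^\rho}-H(F)_{\theta^\rho}$. Call $S$ *private* if $\theta^\rho_W$ does not depend on $\rho$. Define

$$H_{\rm rt}(\mathcal N)=\sup_{S\text{ private}}\ \min_\rho\Delta(S,\rho),\qquad \Gamma(\rho)=\inf_{S}\,[I(R;W)_{\theta^\rho}+I(E;F)_{\theta^\rho}],$$

where the infimum is over all splittings.

One should think of Bob as keeping $W$ and sending $F$. Our results concern finite-dimensional systems, vanishing error, and protocols that borrow $O(n)$ ebits.

1. If the minimum in (1) is attained at a full-rank state $\rho_*$, then real-time merging achieves $H(\mathcal N)$ if and only if $\Gamma(\rho_*)=0$. This holds for LOCC and for separable operations (Theorem 7).
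2. When the probability of backward communication tends to zero, the real-time capacity of every channel is $H_{\rm rt}(\mathcal N)$ (Theorem 6).
3. There is a bipartite unitary whose sequential LOCC entanglement cost exceeds its parallel cost (Corollary 13).
4. The real-time capacities and the sequential cost of a unitary are uncomputable (Theorem 14).

Section II establishes properties of $H_{\rm rt}$. Section III defines the task and proves the criterion, and Section IV gives examples. Sections V and VI treat unitaries and computability. The coding arguments are in the appendices.

*Note on related work.* Yamasaki and Murao showed that two-way communication can help in one-shot state merging [6], so a one-way converse does not suffice here. Bedingham and Maroney found excess heat in single implementations of quantum operations [7]. An optimization over mixed-state dilations closely related to $H_{\rm rt}$, together with a repair step, appears in Douglas's study of the bath needed for repeated channel use [8]. Our achievability proof adapts the construction of Adesso and Fang [5]. The ordinary quantum capacity was recently shown to be uncomputable by a different reduction [9]. Our main new ingredient is the converse for separable operations, Lemma 8.

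Logarithms are in base two, $\pi$ is a maximally mixed state, and $\Phi_K$ is a maximally entangled state of Schmidt rank $K$. We write $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. If $\frac12\|\rho_{XY}-\sigma_{XY}\|_1\le\varepsilon$, then [10]

$$|H(X|Y)_\rho-H(X|Y)_\sigma|\le2\varepsilon\log|X|+g(\varepsilon),\tag{2}$$

where $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. This bound does not involve $|Y|$.

## II. Real-time entropy of a quantum channel

### A. Alternate representations

**Proposition 2.** Every splitting satisfies

$$\Delta(S,\rho)=-H(RE|W)=H(B|R)+I(R;W)-I(E;F).\tag{3}$$

If $S$ is private, then $\Delta(S,\rho)$ is convex in $\rho$ and at most $H(B|R)_{\psi^\rho}$. Moreover, there are a pure state $\omega_{W'W}$ and an isometry $U:AW'\to EF$ with

$$SV=(U\otimes I_W)(I_A\otimes|\omega\rangle).\tag{4}$$

In particular, $H_{\rm rt}(\mathcal N)\le H(\mathcal N)$.

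**Proof.** Equation (3) follows from purity of $\theta^\rho_{RWFE}$. For private $S$, the induced channel $A\to W$ is constant. Hence $I(R;W)=0$, and $\Delta$ is a constant minus the concave function $H(F)$. Uniqueness of isometric extensions gives (4). ∎

By (4), the complementary channel is $\mathcal N^c(X)=\operatorname{Tr}_FU(X\otimes\omega_{W'})U^\dagger$, and $-\Delta$ is the entropy gained by the bath in this dilation.

### B. Repairing an almost private splitting

**Proposition 3.** Fix $V$ and a full-rank state $\rho_0$. There is a function $\zeta(\delta)$, vanishing as $\delta\to0$, with the following property. If a splitting $S$ satisfies $\|\theta^{\rho_0}_{RW}-\theta^{\rho_0}_R\otimes\theta^{\rho_0}_W\|_1\le\delta$, then some private splitting $S'$ satisfies $|\Delta(S',\rho)-\Delta(S,\rho)|\le\zeta(\delta)$ for all $\rho$.

**Proof.** Let $\Lambda(\cdot)=\operatorname{Tr}_FS(\cdot)S^\dagger$, and let $r$ be the least eigenvalue of $\rho_0$. Since $r\rho\le\rho_0$, a measurement on $R$ can prepare any input $\rho$ with probability $r$. Therefore $\|\Lambda\mathcal N(\rho-\rho_0)\|_1\le\delta/r$.

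Among the operators $\mathcal N(\rho-\rho_0)$ choose a basis $\{X_k\}$ of their span, and choose Hermitian $Y_k$ with $\operatorname{Tr}Y_kX_l=\delta_{kl}$. Define

$$\Xi(Z)=\sum_k\Big(\|Y_k\|_\infty\operatorname{Tr}[Z]\,|\Lambda(X_k)|-\operatorname{Tr}[Y_kZ]\,\Lambda(X_k)\Big).$$

Each summand has a positive Choi operator. Since $\Lambda(X_k)$ is traceless, $\operatorname{Tr}\Xi(Z)=t\operatorname{Tr}Z$ for some $t\le(\delta/r)\sum_k\|Y_k\|_\infty$.

Thus $\Lambda'=(\Lambda+\Xi)/(1+t)$ is a channel with $\frac12\|\Lambda'-\Lambda\|_\diamond\le t$. It annihilates every $X_k$, so an isometric extension $S'$ of $\Lambda'$ is private. Apply (2) to $\Delta=-H(RE|W)$. ∎

**Proposition 4.** Suppose that the minimum in (1) is attained at a full-rank state $\rho_*$ and that $\Gamma(\rho_*)=0$. Then there are private splittings with $I(E;F)_{\theta^{\rho_*}}\to0$, and $H_{\rm rt}(\mathcal N)=H(\mathcal N)$.

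**Proof.** Pinsker's inequality, Proposition 3, and (3) give private splittings $S_j$ with $\Delta(S_j,\rho_*)\to H(\mathcal N)$. By (3), this proves the first claim.

For any state $\rho$ and small $s>0$, put $\rho^-=\rho_*-s(\rho-\rho_*)$. The objective in (1) is smooth near its interior minimizer, so $H(B|R)_{\psi^{\rho^-}}\le H(\mathcal N)+cs^2$ with $c$ independent of $\rho$. Proposition 2 yields

$$(1+s)\Delta(S_j,\rho_*)\le s\Delta(S_j,\rho)+\Delta(S_j,\rho^-)\le s\Delta(S_j,\rho)+H(\mathcal N)+cs^2 .$$

Minimizing over $\rho$ and letting $j\to\infty$ gives $H_{\rm rt}(\mathcal N)\ge H(\mathcal N)-cs$. Now let $s\to0$. ∎

## III. Real-time channel merging

### A. The task and its capacity

Bob and Eve start with $\Phi_K$ in their memories. In round $t=1,\dots,n$, a tester supplies $A_t$, and $V$ delivers $B_t$ to Bob and $E_t$ to Eve. They apply a channel $\mathcal P_t$ to these systems and their memories, and Eve releases $\hat A_t\cong A$ to the tester. Releasing $\hat A_t$ is equivalent to releasing $B_tE_t$, since Eve can apply or invert $V$ locally. After round $n$, the tester also receives the two memories.

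Ideally, every round is an identity channel $A_t\to\hat A_t$, and the memories end in an independent copy of $\Phi_L$. The error $\varepsilon$ is the largest normalized trace distance between the actual and ideal final states, over all adaptive testers with quantum memory.

**Definition 5 (Real-time capacities).** A rate $r$ is achievable if there is a sequence of protocols with $\varepsilon\to0$, with $\log K,\log L=O(n)$, and with $\liminf\frac1n\log(L/K)\ge r$. The supremum of achievable rates is denoted by

- $C_{\rm sep}$ if each $\mathcal P_t$ is separable, meaning that it has product Kraus operators;
- $C_\leftrightarrow$ if each $\mathcal P_t$ is LOCC;
- $C_\eta$ if $\mathcal P_t=(1-\eta)\mathcal P_t^\to+\eta\mathcal P_t^\leftrightarrow$, where $\mathcal P_t^\to$ is one-way LOCC from Bob to Eve and $\mathcal P_t^\leftrightarrow$ is LOCC.

We put $C_\to=\lim_{\eta\downarrow0}C_\eta$, so that $C_\to\le C_\leftrightarrow\le C_{\rm sep}$.

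**Theorem 6.** For every channel, $C_\to(\mathcal N)=H_{\rm rt}(\mathcal N)$.

The proof is in Appendix B. The next theorem is our main result.

**Theorem 7.** For every channel and every input $\rho$, the number $D=H(B|R)_{\psi^\rho}-C_{\rm sep}(\mathcal N)$ is non-negative, and

$$\Gamma(\rho)\le2\sqrt{2D}\,\log(|A||E|)+2g(\sqrt{2D}).\tag{5}$$

If the minimum in (1) is attained at a full-rank state $\rho_*$, then the following are equivalent:

1. $C_{\rm sep}(\mathcal N)=H(\mathcal N)$;
2. $C_\leftrightarrow(\mathcal N)=H(\mathcal N)$;
3. $H_{\rm rt}(\mathcal N)=H(\mathcal N)$;
4. $\Gamma(\rho_*)=0$.

### B. Separable operations that lose little entanglement

On a known pure state, LOCC and even separable operations can be simulated by one-way LOCC [11, 12]. That simulation acts on the whole of one side of the cut, which here includes the inaccessible reference. The following lemma uses only Bob's original operators, and so respects this restriction. It is a quantum relative of the cut-and-paste arguments of [13]. The method of differentiating an interpolation inequality follows [14].

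**Lemma 8.** Let $\Psi_{XY}$ be a pure state, and let $\sum_mM_m^\dagger M_m\otimes N_m^\dagger N_m=I$. Let $p_m$ and $\Psi^m$ be the probabilities and normalized states produced by $M_m\otimes N_m$. Put

$$D=H(\Psi_X)-\sum_mp_mH(\Psi^m_X),\qquad q_m=\operatorname{Tr}[N_m^\dagger N_m\Psi_Y].$$

Then $\{\sqrt{q_m}M_m\}$ is an instrument on $X$, and the unnormalized vectors $|\tilde\Psi^m\rangle=\sqrt{q_m}(M_m\otimes I)|\Psi\rangle$ satisfy

$$\sum_mf(p_m\Psi^m_X,\tilde\Psi^m_X)\ge2^{-D/2},\qquad\sum_mf(p_m\Psi_Y,\tilde\Psi^m_Y)\ge2^{-D}.\tag{6}$$

In particular, $D\ge0$.

For small $D$, the local instrument thus nearly reproduces Bob's side of the true process, while its outcome is nearly independent of Eve's input.

**Proof.** Averaging the completeness relation over $\Psi_Y$ gives $\sum_mq_mM_m^\dagger M_m=I$.

Identify bipartite vectors with matrices, so that $\Psi$ becomes $\sigma^{1/2}$ with $\sigma>0$ on the Schmidt support. Let $\alpha_m$ be the restriction of $M_m$ to this support, and let $\beta_m$ be the transpose of the restriction of $N_m$. By completeness,

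$$Z\mapsto(\alpha_mZ\beta_m)_m\quad\text{is a Hilbert–Schmidt isometry.}\tag{7}$$

For $p_m>0$, put

$$Z_m=\alpha_m\sigma^{1/2}\beta_m,\qquad\tau_m=Z_mZ_m^\dagger/p_m,\qquad\nu_m=\beta_m^\dagger\sigma\beta_m/q_m .$$

Both $\tau_m=\Psi_X^m$ and $\nu_m$ are states. Summing over these $m$ and taking powers on supports, define

$$\varphi_1(z)=\sum_m\operatorname{Tr}\big[Z_m^\dagger\,\alpha_m\sigma^{(1+z)/2}\beta_m\,\nu_m^{-z/2}\big],$$

$$\varphi_2(z)=\sum_m\operatorname{Tr}\big[Z_m^\dagger\,\tau_m^{-z/2}\alpha_m\sigma^{1/2+z}\beta_m\,\nu_m^{-z/2}\big].$$

These functions are entire and bounded on $0\le\operatorname{Re}z\le1$, and $\varphi_1(0)=\varphi_2(0)=1$. By (7) and the Cauchy–Schwarz inequality, $|\varphi_j(it)|\le1$ for real $t$.

On the other boundary, use $\|\sigma^{1/2}\beta_m\nu_m^{-1/2}\|_\infty=\sqrt{q_m}$ and $\|Z_m^\dagger\tau_m^{-1/2}\|_\infty=\sqrt{p_m}$. These give

$$|\varphi_1(1+it)|\le\sum_m\sqrt{q_m}\,\|Z_m^\dagger\alpha_m\sigma^{1/2}\|_1=:f_1,$$

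$$|\varphi_2(1+it)|\le\sum_m\sqrt{p_mq_m}\,\|\alpha_m\sigma\|_1=:f_2 .$$

Since $f(aa^\dagger,bb^\dagger)=\|a^\dagger b\|_1$, the numbers $f_1$ and $f_2$ are the two sums in (6). The three-lines theorem gives $|\varphi_j(x)|\le f_j^{\,x}$ for $x\in[0,1]$, and therefore $\operatorname{Re}\varphi_j'(0)\le\ln f_j$.

Put $\bar H=\sum_mp_mH(\tau_m)$ and $\bar H'=-\sum_m\operatorname{Tr}[Z_m^\dagger Z_m\log\nu_m]$. The state $Z_m^\dagger Z_m/p_m$ has entropy $H(\tau_m)$ and is supported within the support of $\nu_m$. Non-negativity of relative entropy thus gives $\bar H'\ge\bar H$. By (7),

$$\sum_m\operatorname{Tr}[Z_m^\dagger\alpha_m\sigma^{1/2}(\log\sigma)\beta_m]=-H(\sigma).$$

Consequently,

$$\frac{\varphi_1'(0)}{\ln2}=\frac{\bar H'-H(\sigma)}2\ge-\frac D2,\qquad\frac{\varphi_2'(0)}{\ln2}=\frac{\bar H+\bar H'}2-H(\sigma)\ge-D .$$

This proves (6). Since $f_1\le1$, it also proves $D\ge0$. ∎

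### C. Proof of Theorem 7

We first set up an entanglement balance that is also used in Appendix B. Feed a separable protocol with independent purified inputs $\rho_1,\dots,\rho_n$. Assign the references to Bob's side and the released outputs to Eve's side. Given the record $\mu$ of all Kraus indices so far, the two sides are in a pure state. Let $e_t$ be its average entropy of entanglement after round $t$. Then

$$e_0=\log K,\qquad e_n\ge\log L+\sum_tH(\rho_t)-o(n).\tag{8}$$

Indeed, by concavity of conditional entropy, $e_n$ is at least the coherent information of the averaged final state. The bound then follows from (2), because $\varepsilon\to0$ and $\log L=O(n)$.

Just before round $t$, write the pure state as $\Omega^\mu_{XY}$, occurring with probability $P(\mu)$. Any family of instruments $\{\tilde M_{m|\mu}\}_m$ on $BX$ defines a splitting

$$S|b\rangle=\sum_{\mu,m}\sqrt{P(\mu)}\,|\mu m\rangle|\mu m\rangle\otimes(\tilde M_{m|\mu}\otimes I_Y)|b\rangle|\Omega^\mu\rangle.\tag{9}$$

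Here $W$ consists of the first copy of $\mu m$ and the instrument's output, and $F$ consists of the second copy and $Y$.

Now take all $\rho_t=\rho$, and let $r$ be achievable. The average entanglement lost in round $t$ is $D_t=e_{t-1}+H(E)-e_t$, which is non-negative by Lemma 8. By (8),

$$\sum_tD_t\le n\,[H(B|R)_{\psi^\rho}-r]+o(n).$$

Hence $r\le H(B|R)_{\psi^\rho}$, and some round has $D_t\le H(B|R)_{\psi^\rho}-r+o(1)$.

In that round, apply Lemma 8 to $\psi^\rho_{RBE}\otimes\Omega^\mu_{XY}$ across the cut $RBX:EY$, for each $\mu$. The resulting instruments do not act on $R$, so (9) defines a splitting. Average (6) over $\mu$, using convexity of the exponential, and apply $\frac12\|a-b\|_1\le\sqrt{1-f(a,b)^2}$. Within normalized trace distance $\sqrt{2D_t}$, we obtain two approximations:

- $\theta^\rho_{RW}$ is close to the true state of the record and Bob's side after round $t$;
- $\theta^\rho_{EF}$ is close to a product state with marginal $\psi^\rho_E$, because Eve's input given $\mu$ is $\psi^\rho_E\otimes\Omega^\mu_Y$.

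In the true state, $R\hat A_t$ is $\varepsilon$-close to a pure state. Thus $R$ is in product with the record and the rest of Bob's side, up to $O(\sqrt\varepsilon)$. Applying (2) to $H(R|W)$ and $H(E|F)$ bounds $I(R;W)+I(E;F)$. Letting $n\to\infty$ and $r\uparrow C_{\rm sep}$ proves (5).

Finally, statement 1 implies statement 4 by (5), and 4 implies 3 by Proposition 4. Theorem 6 and $C_{\rm sep}\le H(\mathcal N)$ give $3\Rightarrow2\Rightarrow1$. ∎

## IV. Examples

### A. Depolarizing, dephasing, and Werner–Holevo channels

**Proposition 9.** If $\mathcal N$ is surjective as a linear map on operators, then $C_\to(\mathcal N)=-\max_\rho H(\mathcal N(\rho))$.

**Proof.** For a private splitting, the channel $B\to W$ is constant on the outputs of $\mathcal N$, and hence on all states. So $\theta^\rho_{REW}$ is a product across $RE:W$, and (3) gives $\Delta=-H(RE)=-H(B)$. Apply Theorem 6. ∎

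The following channels on a $d$-dimensional system are surjective and unital:

- the depolarizing channel with parameter $0<p<1$;
- the qubit dephasing channel with $p\notin\{0,\frac12,1\}$;
- the Werner–Holevo channel with $d\ge3$.

Their entropies are attained at $\pi$ and exceed $-\log d$ [1, Sec. IV]. Proposition 9 and Theorem 7 therefore give

$$C_\to(\mathcal N)=-\log d,\qquad C_{\rm sep}(\mathcal N)<H(\mathcal N).\tag{10}$$

Plain teleportation is thus optimal among almost one-way protocols, even for a depolarizing channel with entropy close to $+\log d$. The same hypotheses hold for $\mathcal N^{\otimes k}$, so no fixed block length attains the entropy.

### B. Channels with a unital complement

Let $\mathcal F_d$ be the closure of the set of channels $X\mapsto\operatorname{Tr}_2U(X\otimes\pi_k)U^\dagger$ on $\mathbb C^d$, where $k$ is arbitrary and $U$ is unitary. These are the limits of maps factorizable through matrix algebras [15]. Taking direct sums shows that $\mathcal F_d$ is convex.

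**Proposition 10.** Let $|A|=|E|=d$, and let $\mathcal N^c$ be unital. Then $H(\mathcal N)=0$. The capacities $C_\to$, $C_\leftrightarrow$, and $C_{\rm sep}$ all vanish if $\mathcal N^c\in\mathcal F_d$, and they are all negative otherwise.

**Proof.** Unital channels do not decrease entropy, so the minimum in (1) is zero and is attained at $\pi$. It remains to show that $\Gamma(\pi)=0$ exactly when $\mathcal N^c\in\mathcal F_d$.

Given an exact factorization, let $W$ purify $\pi_k$ and let $F$ be the bath output. Then $\theta_{RW}$ and $\theta_{EF}$ are maximally mixed, so $\Gamma(\pi)=0$. Since $\Gamma$ is an infimum over purifications of $\psi_{RE}$, Uhlmann's theorem and (2) show that it is continuous in $\psi_{RE}$. This covers all of $\mathcal F_d$.

Conversely, let $\Gamma(\pi)=0$ and $\delta>0$. By Proposition 4 and (4), $\mathcal N^c$ has a dilation with bath state $\omega$ such that $\|U(\pi\otimes\omega)U^\dagger-\pi\otimes\theta_F\|_1\le\delta$. Enlarge $W'$ so that $U$ extends to a unitary. The ordered spectra of $\omega$ and $\theta_F$ are $\delta$-close in $\ell_1$. We may therefore identify $F$ with $W'$ so that $\varrho=\pi\otimes\omega$ satisfies $\|U\varrho U^\dagger-\varrho\|_1\le2\delta$.

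We flatten $\omega$ by Connes's method [16]. For states $a,b$ with eigenvalues $a_i,b_j$ and eigenvectors $x_i,y_j$,

$$\int_0^\infty\|1_{a>s}-1_{b>s}\|_2^2\,ds=\sum_{i,j}|\langle x_i|y_j\rangle|^2|a_i-b_j|\le2\|\sqrt a-\sqrt b\|_2\le2\sqrt{\|a-b\|_1}.$$

Put $P_s=1_{\varrho>s}$, which acts trivially on the first factor and satisfies $\int P_s\,ds=\varrho$. Let $U_s$ be a unitary polar factor of $P_sUP_s$ on the range of $P_s$. Then

$$\|UP_s-U_s\|_2^2=2\operatorname{Tr}P_s-2\|P_sUP_s\|_1\le2\operatorname{Tr}P_s-2\|P_sUP_s\|_2^2=\|UP_sU^\dagger-P_s\|_2^2 .$$

The map $\mathcal T(X)=d\int\operatorname{Tr}_2U_s(X\otimes I)U_s^\dagger\,ds$ is a convex combination of exact factorizations. Replacing $U_s$ by $UP_s$ in this formula gives $\mathcal N^c$. By the Cauchy–Schwarz inequality,

$$\|\mathcal N^c(X)-\mathcal T(X)\|_1\le2d\|X\|_\infty(2\sqrt{2\delta})^{1/2}.$$

Let $\delta\to0$. ∎

## V. Sequential and parallel cost of a bipartite unitary

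For a bipartite unitary $U$, let $E_{\rm seq}(U)$ be the infimum of the net rates $\frac1n\log(K/L)$ at which LOCC can simulate $n$ calls to $U$ against adaptive testers. We use the conventions of Definition 5. Let $E_{\rm par}(U)$ be the corresponding rate for simulating $U^{\otimes n}$ in diamond norm, with all inputs available at once. Requiring $L=1$, as in [4], gives the same numbers, because the returned ebits can be reused over a slowly growing number of blocks.

We need one coding tool. Let $J:\mathcal S\to X'\otimes Y'$ be an isometry defined on a subspace $\mathcal S\subseteq X\otimes Y$, with Bob holding $X,X'$ and Eve holding $Y,Y'$. A *message protocol* for $J$ consists of local isometries and transmissions of quantum registers $F_1,\dots,F_k$. It must act on $\mathcal S$ as $J$ and leave all auxiliary registers in a fixed pure product state.

Such a protocol has *length at most $\lambda$* if there are states $\tau_j>0$ on $F_j$ such that $\sum_j\langle-\log\tau_j\rangle\le\lambda$ for every input on $\mathcal S$. Each expectation is taken when the register is sent.

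**Proposition 11.** Suppose that $J$ has a message protocol of length at most $\lambda$. Then $J$ can be simulated sequentially by LOCC at every net rate above $\lambda$. If all messages go from Bob to Eve, then for any $\eta>0$ each round can be made one-way except with probability at most $\eta$.

The proof is in Appendix A.

We now build a gate from a channel. Put $\Pi=VV^\dagger$. Bob holds $B$ and an $N$-qubit register $C$, and Eve holds $E$ and registers $B'\cong B$ and $C'\cong C$. With $\mathsf S$ denoting a swap, define

$$U_N=\mathsf S_{BB'}\big[\Pi_{BE}\otimes\mathsf S_{CC'}+(I-\Pi)_{BE}\otimes I_{CC'}\big],\qquad c_N=2N+\log|B|.$$

**Theorem 12.** For every $\gamma>0$ there is an $N_0$, computable from $\gamma$ and $|B|$, such that for $N\ge N_0$,

$$0\le E_{\rm par}(U_N)-c_N+H(\mathcal N)\le\gamma,\qquad0\le E_{\rm seq}(U_N)-c_N+C_\leftrightarrow(\mathcal N)\le\gamma.$$

**Proof.** *Lower bounds.* Let $BE$ come from $V$, and let each of $B',C,C'$ be half of a locally prepared maximally entangled state. Then $U_N$ delivers $B$ to Eve and creates $c_N$ ebits. A simulation of cost $x$ therefore gives a merging protocol of rate $c_N-x$, in the same mode. This proves the sequential bound, and the parallel bound follows from the merging theorem of [1].

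*Upper bounds.* We first give a message protocol that tests $\Pi$ coherently and is cheap when the test succeeds. It uses the Zeno effect, as in interaction-free measurement [17] and low-information quantum protocols for AND [18].

Fix an even integer $r\ge2$, and put $\vartheta=\pi/(2r)$ and $s=\sin^2\vartheta$. Bob has a qubit $Q$, initially $|0\rangle$. To send a register *conditionally*, he performs a $Q$-controlled swap with a message register that is initially in an additional vacuum state $|\bot\rangle$. He undoes the swap when the message returns.

1. Repeat $r$ times: Bob applies the real rotation through $\vartheta$ to $Q$ and sends $B$ conditionally on $Q=1$. Eve applies $I-2\Pi$ if the message is not the vacuum, and returns it.
2. Bob sends $C$ conditionally on $Q=0$. Eve swaps a non-vacuum message with $C'$, and returns it.
3. Bob sends $B$ conditionally on $Q=1$. If the message is not the vacuum, Eve moves the state of $BE$ to a storage register $T$ and replaces it with $V|0\rangle$. Otherwise she sets $T$ to $|\bot\rangle$. She returns the message.
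4. Bob sends $Q$ to Eve.

All conditional operations are coherent. On the kernel of $\Pi$, step 1 rotates $Q$ to $|1\rangle$. On the range of $\Pi$, each repetition acts on $Q$ as the same reflection. There $Q$ ends in $|0\rangle$, and each message in step 1 differs from the vacuum with probability at most $s$. The protocol therefore implements

$$J:\ \phi_{BE}\otimes\xi_{CC'}\ \mapsto\ \Pi\phi\otimes|\bot,0\rangle_{TQ}\otimes\mathsf S\xi\ +\ V|0\rangle\otimes|(I-\Pi)\phi,1\rangle_{TQ}\otimes\xi .$$

There are $2r+5$ messages. For those carrying $B$, take $\tau=(1-s)|\bot\rangle\langle\bot|\oplus s\pi_B$. For those carrying $C$, take $\tau=s|\bot\rangle\langle\bot|\oplus(1-s)\pi_C$. For $Q$, take $\tau=\operatorname{diag}(1-s,s)$.

The total length is at most $(2r+5)\log(|B|/s)$ on the kernel of $\Pi$. On the range it is at most $2N+\gamma_r$, where

$$\gamma_r=(2r+5)\Big[\log\frac1{1-s}+s\log\frac{|B|}s\Big]\xrightarrow{\,r\to\infty\,}0 .$$

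There are no cross terms, since each length is a function of $Q$ and the two sectors stay orthogonal given $Q$. Choose $r$ with $\gamma_r\le\gamma$, and then $N_0$ with $2N_0\ge(2r+5)\log(|B|/s)$. By Proposition 11, $J$ costs at most $2N+\gamma$ sequentially, and hence also in parallel.

After $J$, the systems $BE$ lie in the range of $V$ for *every* input. Bob can therefore merge $B$. This gains $H(\mathcal N)$ ebits per use in the parallel mode [1] and $C_\leftrightarrow(\mathcal N)$ in the sequential mode. Eve then holds $BETQ$ and inverts the isometry

$$\phi\mapsto\Pi\phi\otimes|\bot,0\rangle+V|0\rangle\otimes|(I-\Pi)\phi,1\rangle .$$

Finally she teleports $B'$ to Bob, using $\log|B|$ ebits. This implements $U_N$. The errors of the stages add, which proves both upper bounds. ∎

**Corollary 13.** Let $B$ and $E$ be qubits, and let $\Pi$ project onto the span of $|0\rangle|0\rangle$ and $|1\rangle|+\rangle$. Then $E_{\rm seq}(U_N)>E_{\rm par}(U_N)$ for all sufficiently large $N$. This remains true if the sequential simulator may use separable operations.

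**Proof.** Here $\mathcal N$ is the dephasing channel that multiplies off-diagonal entries by $1/\sqrt2$. By (10), we may take $\gamma<H(\mathcal N)-C_{\rm sep}(\mathcal N)$ in Theorem 12. The lower-bound argument there shows that a separable simulator needs rate at least $c_N-C_{\rm sep}(\mathcal N)$. ∎

## VI. Uncomputability

**Theorem 14.** No algorithm approximates $C_\to$, $C_\leftrightarrow$, or $C_{\rm sep}$ to arbitrary prescribed precision, given an isometry $V$ with entries in $\mathbb Q[i]$. No algorithm decides whether any one of them equals $H(\mathcal N)$. Likewise, no algorithm approximates $E_{\rm seq}(U)$ to arbitrary prescribed precision for bipartite unitaries with entries in $\mathbb Q[i]$. The dimensions are part of the input.

We use MIP\* = RE [19] in the following form. From a Turing machine one can compute a two-player game with these properties. If the machine halts, some strategy $\operatorname{tr}(P^x_aP^y_b)$ wins with certainty, where the $\{P^x_a\}_a$ are projective measurements and $\operatorname{tr}$ is a normalized matrix trace. Otherwise every such strategy wins with probability at most $1/2$. The tracial form follows because the perfect strategy in [19] is synchronous [20]. Our encoding by Gram matrices of unitaries is in the spirit of [21].

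**Proof.** For unit vectors $\phi_1,\dots,\phi_d\in\mathbb C^d$, let $V|k\rangle=|\phi_k\rangle_B|k\rangle_E$. Then $\mathcal N^c(|k\rangle\langle l|)=G_{kl}|k\rangle\langle l|$, where $G_{kl}=\langle\phi_l|\phi_k\rangle$. Let $\mathcal G_d$ be the closure of the set of matrices $[\operatorname{tr}u_l^\dagger u_k]$ formed from unitary matrices $u_k$.

We claim that $\mathcal N^c\in\mathcal F_d$ if and only if $G\in\mathcal G_d$. For one direction, use $U=\sum_k|k\rangle\langle k|\otimes u_k$. For the other, the diagonal blocks of approximating unitaries satisfy $\operatorname{tr}U_{ll}^\dagger U_{kk}\to G_{kl}$. The case $k=l$ shows that these contractions approach their unitary polar factors in normalized Hilbert–Schmidt norm, which proves the claim. By Proposition 10, the capacities vanish on the compact convex set $\mathcal G_d$ and are negative outside it.

Given a game, label the vectors $v_0,v_{xa},v'_{xa}$, and put $w_{xa}=(v_0-v_{xa})/2$. Define the polynomial

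$$\ell(G)=\sum_{x,a}\|5v'_{xa}-3v_0-4iv_{xa}\|^2+\sum_x\Big\|v_0-\sum_aw_{xa}\Big\|^2+\sum_{\rm losing}|\langle w_{xa}|w_{yb}\rangle|^2 .$$

The last sum runs over losing answers to question pairs of positive probability.

If the machine halts, the unitaries $v_0=I$, $v_{xa}=I-2P^x_a$, and $v'_{xa}=(3I+4iv_{xa})/5$ give a zero of $\ell$ in $\mathcal G_d$.

Conversely, suppose that $\ell\to0$ along tuples of unitaries, normalized so that $v_0=I$. The identity

$$(3I+4iv)^\dagger(3I+4iv)=25I+12i(v-v^\dagger)$$

shows that each $v_{xa}$ is asymptotically self-adjoint. So the $w_{xa}$ are asymptotically projections summing to $I$, and are therefore asymptotically orthogonal. They can be rounded to projective measurements with vanishing normalized Hilbert–Schmidt error, uniformly in the matrix size [22]. The winning probability then tends to one, and the machine halts. Thus $\ell$ has a zero in $\mathcal G_d$ exactly when the machine halts.

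For each integer $j\ge1$, compute a finite set of tuples of rational unit vectors whose Gram matrices are entrywise $1/(jd^2)$-dense among all Gram matrices. Let $\mathcal L_j$ consist of those tuples with $\ell(G)\le2c/j$, where $c$ is a computable Lipschitz constant of $\ell$ for the entrywise distance.

Suppose that $\ell(G_0)=0$ with $G_0\in\mathcal G_d$. Then $\mathcal L_j$ contains a tuple with

$$G=(1-1/j)\,G_0+(I+Z)/j,\qquad Z_{kk}=0,\quad|Z_{kl}|\le d^{-2}.$$

The matrix $I+Z$ is a convex combination of $I$ and matrices $I+e^{i\alpha}|k\rangle\langle l|+e^{-i\alpha}|l\rangle\langle k|$. Each of these is a Gram matrix of random phases and so lies in $\mathcal G_d$. Hence $G\in\mathcal G_d$, and every $\mathcal L_j$ contains a channel of capacity zero.

If the machine does not halt, then $\ell$ is bounded away from zero on $\mathcal G_d$. For large $j$, every member of $\mathcal L_j$ then has negative capacity.

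The machine therefore runs forever exactly when, for some $j$, all members of $\mathcal L_j$ have negative capacity. Either algorithm for the capacities would make this condition semidecidable, which is impossible. By Theorem 12, an algorithm for $E_{\rm seq}$ would give one for $C_\leftrightarrow$. ∎

## VII. Conclusion and outlook

The merging interpretation of channel entropy depends on processing many uses together. For channels with a full-rank minimizer, it survives in real time exactly when Bob's output can be split, to arbitrary accuracy, into a part independent of the reference and a part independent of the environment. No amount of classical interaction removes this condition, and it separates the sequential and parallel entanglement costs of bipartite gates.

Several questions remain. We have no formula for $C_\leftrightarrow$ when it lies below the entropy, and without a full-rank minimizer we prove only that the condition $\Gamma=0$ is necessary. We do not know whether $H_{\rm rt}$ is always achievable with no backward communication at all. Our separation uses inputs in both laboratories, so it does not settle the point-to-point question of [4].

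## Appendix A: Proof of Proposition 11

The proof uses an entanglement battery [23]. For a single message in point-to-point simulation, the construction is due to Adesso and Fang [5], including the rare rounds that equalize the mean cost. We need several messages in both directions and a shared input.

### 1. Sending a register through the battery

Fix an integer $q\ge1$, and put $d_\ell=\lfloor2^{\ell/q}\rfloor$. Each party holds a finite direct sum $\bigoplus_{\ell\ge0}\mathbb C^{d_\ell}$. Let $|\ell\rangle$ be the maximally entangled state of the two $\ell$th summands.

Let $a=\sum_xa_x|x\rangle\langle x|$ have integer eigenvalues with $\sum_x2^{-a_x/q}\le1$. We claim that, on levels $\ell\ge\max_xa_x$, one-way LOCC implements the isometry

$$|x\rangle_{\rm sender}|\ell\rangle\mapsto|x\rangle_{\rm receiver}|\ell-a_x\rangle.\tag{A1}$$

Since $\sum_xd_{\ell-a_x}\le d_\ell$, there are coordinate embeddings $\iota_{x\ell}:\mathbb C^{d_{\ell-a_x}}\to\mathbb C^{d_\ell}$ with mutually orthogonal ranges. Let $u=(u_\ell)$ consist of independent uniform Heisenberg–Weyl unitaries with independent uniform signs. Put

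$$M_u=\sum_{x,\ell}\sqrt{d_\ell/d_{\ell-a_x}}\ \langle x|\otimes\iota_{x\ell}^\dagger u_\ell .$$

In $\mathbb E\,M_u^\dagger M_u$, the signs remove terms with different $\ell$, and the Weyl average turns the remaining terms into the identity. So $\{\sqrt{\Pr(u)}M_u\}$ is an instrument.

The sender applies it and announces $u$, and the receiver applies $\bigoplus_\ell\bar u_\ell$. This maps $|x\rangle|\ell\rangle$ to $(I\otimes\iota_{x\ell})|\ell-a_x\rangle$. The receiver completes (A1) by applying $\iota_{x\ell}v\mapsto|x\rangle\otimes v$.

### 2. Equalizing the mean cost

Put $a_j=\lceil-q\log\tau_j\rceil$. Let $\bar a$ be the operator on $\mathcal S$ whose expectation is $\sum_j\langle a_j\rangle$. Then $\bar a\le\lambda':=q\lambda+k$.

With probability $1-\eta$, a round runs the message protocol using (A1). With probability $\eta$, Eve teleports $Y$ to Bob using ordinary ebits. Bob then sends the whole input by (A1) with $a=\lfloor b+\xi\rfloor$, where $\xi$ is uniform in $[0,1)$ and

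$$b=q\log\dim\mathcal S+1+\frac{1-\eta}\eta(\lambda'-\bar a).$$

This $a$ takes finitely many values, satisfies $a\ge q\log\dim\mathcal S$, and has mean $b$. Eve applies $J$ and teleports $X'$ back.

The mean drop of the battery is now the same for every input:

$$c=(1-\eta)\lambda'+\eta(q\log\dim\mathcal S+1).$$

### 3. Error and rate

Let $\ell_0$ be $n$ times the largest sum of maximal message costs in one round, and let $w=\lceil n^{3/4}\rceil$. Start the battery in $|\chi\rangle=\sum_\ell\chi(\ell)|\ell\rangle$, with a normalized triangular profile on $[\ell_0,\ell_0+w]$. The lower boundary is never crossed, so we may regard the levels as indexed by $\mathbb Z$.

After a Fourier transform, the downward shift becomes multiplication by $e^{ip}$, with $p\in[-\pi,\pi]$. Purifying the coins, a round becomes an isometry $Z_p$ on $\mathcal S$, and $Z_0$ is $J$ tensored with a fixed state. Since the mean drop is the scalar $c$,

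$$\|Z_0^\dagger Z_p-e^{ipc}I\|_\infty\le\kappa p^2$$

for a constant $\kappa$ independent of $n$.

Purify the tester, and let $\Psi_p$ be the final vector when every round uses $Z_p$. The tester's operations preserve inner products. Each round multiplies the overlap with the $p=0$ evolution by $e^{ipc}$, up to an additive error $\kappa p^2$. Hence $|\langle\Psi_0|\Psi_p\rangle-e^{ipcn}|\le n\kappa p^2$, and

$$\|\Psi_p-e^{ip\lceil cn\rceil}\Psi_0\|\le(\sqrt{2n\kappa}+1)|p|.$$

The triangular profile satisfies

$$\int p^2|\hat\chi(p)|^2\frac{dp}{2\pi}\le\frac{\pi^2}4\sum_\ell|\chi(\ell+1)-\chi(\ell)|^2=O(w^{-2}).$$

So, uniformly over testers, the final state is within $O(\sqrt n/w)=O(n^{-1/4})$ of the ideal state tensored with $\chi$ lowered by $\lceil cn\rceil$ levels.

The initial battery has Schmidt rank at most $(w+1)d_{\ell_0+w}$. The lowered battery has all Schmidt probabilities at most $1/d_{\ell_0-\lceil cn\rceil}$. By Nielsen's theorem [24], one-way LOCC prepares the former and cashes in the latter at a net cost of $cn/q+o(n)$ ebits.

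With probability tending to one, at most $2\eta n$ rounds use ordinary ebits. The net rate is therefore at most $c/q+2\eta\log(|Y||X'|)$, and $\log K,\log L=O(n)$. This rate tends to $\lambda$ as $q\to\infty$ and $\eta\to0$. ∎

## Appendix B: Proof of Theorem 6

### 1. Converse bound

Use the balance (8), choosing the inputs one at a time. Given $\rho_1,\dots,\rho_{t-1}$, let $S_t$ be the splitting (9) defined by Bob's instrument in $\mathcal P_t^\to$, refined to have one Kraus operator per outcome.

On a maximally entangled input, $\mathcal P_t^\to$ leaves $R\hat A_t$ within $\varepsilon+\eta$ of a pure state. Eve's operation does not affect $RW$, so $\theta^\pi_{RW}$ is within $\delta=O(\sqrt{\varepsilon+\eta})$ of the product of its marginals. By Proposition 3, we can choose $\rho_t$ with

$$\Delta(S_t,\rho_t)\le H_{\rm rt}(\mathcal N)+\zeta(\delta).$$

Let $X'$ be the output of Bob's instrument. The average entanglement after $\mathcal P_t^\to$ is at most

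$$H(RX'|\mu m)\le H(\rho_t)+H(X'|\mu m).$$

Moreover, $e_{t-1}=H(Y|\mu)\ge H(Y|\mu m)$ and $\Delta(S_t,\rho_t)=H(X'|\mu m)-H(Y|\mu m)$. After $\mathcal P_t^\leftrightarrow$, the average entanglement is at most $e_{t-1}+\log|E|$ by Lemma 8. Therefore

$$e_t-e_{t-1}-H(\rho_t)\le(1-\eta)[H_{\rm rt}(\mathcal N)+\zeta(\delta)]+\eta\log|E|.$$

Sum over $t$ and apply (8). Letting $n\to\infty$ and then $\eta\to0$ gives $C_\to\le H_{\rm rt}$.

### 2. Achievability bound

Fix a private splitting $S$. Bob applies $S$ and sends $F$, and Eve inverts the isometry $U$ of (4) on its range. This is a message protocol on the range of $V$ that delivers the input to Eve and creates $\omega_{W'W}$.

Let $\tau_*$ maximize the entropy on the convex set $\{\theta^\rho_F\}$. First-order optimality gives $-\operatorname{Tr}\theta_F^\rho\log\tau_*\le H(\tau_*)$ for every $\rho$. Mixing $\tau_*$ with a small amount of $\pi$ makes it positive definite and increases this bound arbitrarily little.

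By Proposition 11, for any $\eta>0$ the protocol can be run in real time at any cost above $H(\tau_*)$. At the end, entanglement concentration [25] converts $\omega^{\otimes n}$ into $nH(\omega_W)-o(n)$ ebits. Hence

$$C_\eta\ge H(\omega_W)-H(\tau_*)=\min_\rho\Delta(S,\rho).$$

Taking the supremum over $S$ completes the proof. ∎

## References

1. G. Gour and M. M. Wilde, *Entropy of a quantum channel*, arXiv:1808.06980.
2. M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys. **269**, 107 (2007).
3. G. Chiribella, G. M. D'Ariano, and P. Perinotti, Phys. Rev. Lett. **101**, 180501 (2008); G. Gutoski, J. Math. Phys. **53**, 032202 (2012).
4. M. M. Wilde, *Entanglement cost and quantum channel simulation*, arXiv:1807.11939.
5. G. Adesso and K. Fang, *Entanglement cost of all qubit-qudit states*, arXiv:2612.26557.
6. H. Yamasaki and M. Murao, *Spread quantum information in one-shot quantum state merging*, arXiv:1903.03619.
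7. D. J. Bedingham and O. J. E. Maroney, *The thermodynamic cost of quantum operations*, arXiv:1604.03749.
8. S. Douglas, *Bath dimension and initial entropy for closed repeated use of a quantum channel*, arXiv:2609.18267.
9. M. Xiao, *The uncomputability of quantum capacity*, arXiv:2612.19998.
10. A. Winter, Commun. Math. Phys. **347**, 291 (2016).
11. H.-K. Lo and S. Popescu, Phys. Rev. A **63**, 022301 (2001).
12. V. Gheorghiu and R. B. Griffiths, *Separable operations on pure states*, arXiv:0807.2360.
13. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, J. Comput. Syst. Sci. **68**, 702 (2004).
14. M. M. Wilde, Proc. R. Soc. A **471**, 20150338 (2015).
15. U. Haagerup and M. Musat, Commun. Math. Phys. **338**, 721 (2015).
16. A. Connes, Ann. of Math. **104**, 73 (1976).
17. P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich, Phys. Rev. Lett. **74**, 4763 (1995).
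18. M. Braverman, A. Garg, Y. K. Ko, J. Mao, and D. Touchette, SIAM J. Comput. **47**, 2277 (2018), and references therein.
19. Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, *MIP\* = RE*, arXiv:2001.04383.
20. V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, J. Funct. Anal. **270**, 2188 (2016).
21. K. Dykema and K. Juschenko, Math. Scand. **109**, 225 (2011); M. Musat and M. Rørdam, Commun. Math. Phys. **375**, 1761 (2020).
22. S.-J. Kim, V. I. Paulsen, and C. Schafhauser, J. Math. Phys. **59**, 032201 (2018).
23. Á. M. Alhambra, L. Masanes, J. Oppenheim, and C. Perry, Phys. Rev. A **100**, 012317 (2019).
24. M. A. Nielsen, Phys. Rev. Lett. **83**, 436 (1999).
25. C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).
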